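# Cross-Examination of a Masked MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In a masked MDP, an unknown linear score decides which actions are valid, and attempting an action reveals its score. The worst-case regret is of order $Hd$, but a given instance can be far cheaper to explore. We determine how close an efficient learner can come to the optimal regret of the instance it is given. For deterministic dynamics, the answer is essentially a factor $H$, whatever the dimension $d$. We construct a polynomial-time algorithm that attains this factor up to logarithms, and we show by a PCP reduction that $H^{1-\varepsilon}$ is unattainable under a standard complexity assumption. For stochastic dynamics, the horizon is replaced, necessarily, by the number of features that one policy can meet. With linearly independent features, the algorithm competes with all learners. With almost every other choice of features, it competes with all learners facing an adaptive score oracle. For arbitrary features, even a factor $d^{1-\varepsilon}$ is NP-hard. Finally, we apply the guarantee to transfer learning.

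## 1 Introduction

Invalid actions are usually removed from a reinforcement learning problem by a precomputed mask. When checking validity is expensive, the mask has to be learnt during play. Reboul, Croissant and Halconruy (2026) isolated this problem. In their model the dynamics are known, an invalid action ends the episode, and each attempt reveals an exact linear score.

They showed that version-space optimism (VSO) has regret at most $Hd$, which is optimal in order on the worst instance. They also argued that this bound misses the main difficulty: the dynamics of an instance may offer cheap routes to information, and a good learner should find them. Their $\lambda$-planning algorithm looks for such routes. Its regret is bounded by the prices it pays along its own trajectory, but these prices are not compared with what another learner could achieve. This leaves open whether a single efficient learner can be nearly optimal on every instance.

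General theories of exploration do not settle the question. The covering program of Graves and Lai (1997) gives the coefficient of $\log T$ in the regret, which is zero here. Bounds for information-directed sampling (Russo and Van Roy, 2014) are not relative to the best learner. The decision-estimation coefficient (Foster et al., 2021, 2023) gives both upper and lower bounds, but they are separated by the log-cardinality of the model class, which is of order $d$ for tabular masks. That factor can be replaced by the log-number of policies after passing to the convex hull of the class (Foster et al., 2022), but this changes the benchmark.

Our argument is closer to query complexity. Blum and Impagliazzo (1987) evaluate a Boolean function by repeatedly querying a set that meets every surviving certificate. Cicalese and Laber (2011) use fractional versions of such sets in the priced-query model of Charikar et al. (2002). We borrow this idea. In a masked MDP, however, queries have no fixed price. Their cost depends on the unknown optimal value and on the routes already discovered, and the dynamics may decide at random which query is made.

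The rest of this section gives the setting. Section 2 states the regret bound and the matching hardness results. Section 3 shows that VSO and $\lambda$-planning can both lose a factor of order $d$, and then introduces our algorithm. Section 4 treats transfer. Deferred proofs are in the appendix.

### 1.1 Setting

An *instance* $I$ consists of a known finite MDP with horizon $H$, rewards in $[0,1]$ and an initial law, together with a *label* in $\{0,1,\dots,n\}$ for each state-action pair. Pairs with label $0$ are always valid, and we call them unlabelled. Each label $i\ge1$ has a known feature $f_i\in\mathbb R^d$. It is valid when its *score* $\langle f_i,u\rangle$ is positive, where $u$ is an unknown point of the unit ball. Attempting a pair reveals its score. An invalid attempt earns nothing and ends the episode. The data are rational, and $|I|$ is their encoding length, with $H$ written in unary.

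This is the finite case of the model of Reboul et al., with the features of the mask written separately from those of the dynamics. To recover a linear MDP, append the indicator vector of the pair to its feature and fix the added coordinates of $u$.

A *mask* is the set $M\subseteq[n]$ of valid labels. We write $\mathcal M_M$ for the masked MDP, $J^M_\pi$ for the value of a Markov policy $\pi$ in it, and $V^M$ for its optimal value. Both values are nondecreasing in $M$. We write $V^u$ for the optimal value under the mask of $u$. The regret over $T$ episodes is
$$\mathcal R_T=\mathbb E\bigl[TV^u-\text{total reward}\bigr].$$

The features are in *general position* if any $\min\{n,d\}$ of them are linearly independent. This holds for tabular features, including when several pairs share a label. It also holds for Lebesgue-almost every $(f_1,\dots,f_n)$.

For a deterministic Markov policy $\rho$, let $\operatorname{lab}(\rho)\subseteq[n]$ be the set of labels that it plays with positive probability in the unmasked MDP. The *width* is a known bound $k\ge1$ on $|\operatorname{lab}(\rho)|$ over all $\rho$. One can always take $k=H|\mathcal S|$, where $\mathcal S$ is the state space, regardless of the number of actions. When the dynamics and the initial state are deterministic, one can take $k=H$.

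## 2 Competitive mask learning

### 2.1 Benchmarks

The optimal regret of an instance is
$$R^\star_T=\inf_{\text{learners}}\ \sup_{u}\ \mathcal R_T .$$
The learners in this infimum may be randomised, tailored to $I$ and $T$, and computationally unbounded.

We also use the adversary familiar from mistake-bound learning (Littlestone, 1988). An *adaptive oracle* chooses each score when it is requested. At the end it must name a point $u$ of the unit ball consistent with its answers. Let $R^{\mathrm{ad}}_T$ be the optimal worst-case regret against such oracles. For features in general position, set
$$\bar R_T=\begin{cases}R^\star_T&\text{if }n\le d,\\ R^{\mathrm{ad}}_T&\text{if }n>d.\end{cases}$$

Under deterministic dynamics, a deterministic learner has the same run against an oracle as against the point that the oracle names. In that case $\bar R_T$ is at most the worst-case regret, over fixed $u$, of every deterministic learner.

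### 2.2 Competitive regret bounds

Let $\Delta$ be the smallest nonzero difference between two values $V^M$, with $\Delta=H$ if there is none. Put $L=\log_2\min\{T,2H/\Delta\}$.

**Theorem 2.1.** *Suppose that the features are in general position. For every $u$ and every $T$, rival planning (Algorithm 1) satisfies*
$$\mathcal R_T\le 288\,\kappa\,(2+\ln n)\,L\,(\bar R_T+H)+(k+3)H,$$
*where $\kappa$ depends on the implementation as follows.*

| | Dynamics | Time per episode | $\kappa$ |
|---|---|---|---|
| (i) | deterministic, with $k=H$ | polynomial | $3H$ |
| (ii) | arbitrary | $n^{O(k)}$ times a polynomial | $k$ |
| (iii) | arbitrary | polynomial | $2k^2$ |

The algorithm knows neither $T$ nor $\bar R_T$. The term $H$ added to the benchmark is the largest possible regret of one episode. When $n\le d$, the algorithm uses only the signs of the scores, although its competitors see their exact values.

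### 2.3 Hardness theorems

The exponents of $H$ in (i) and of $k$ in (ii) cannot be improved.

**Theorem 2.2.** *Assume that NP does not have randomised quasi-polynomial-time algorithms. Fix $\varepsilon\in(0,1)$ and $c\ge1$. No learner running in time $2^{\operatorname{poly}(k,\log|I|,\log T)}$ satisfies $\mathcal R_T\le\alpha\,(R_T^\star+H)$ for all $u$ and $T$ in either of the following cases:*

*(a) $\alpha=H^{1-\varepsilon}\log^c(|I|T)$, on all instances with independent features and deterministic dynamics;*

*(b) $\alpha=k^{1-\varepsilon}\bigl(H\log(|I|T)\bigr)^c$, on all instances with independent features.*

Part (b) shows that, under stochastic dynamics, no polynomial in the horizon can replace the width. Some condition on the features is also necessary.

**Theorem 2.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon\in(0,1)$. No learner running in time $\operatorname{poly}(|I|,T)$ satisfies $\mathcal R_T\le d^{1-\varepsilon}(R^\star_T+H)$ for all $I$, $u$ and $T$. This holds even with deterministic dynamics and features of the form $\pm e_j$.*

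A regret bound of $Hd$ already gives the factor $d$, so this exponent is also tight. The proof further shows that computing $\max_uV^u$ is NP-hard. Both VSO and $\lambda$-planning solve that maximisation problem.

## 3 Planned exploration against rivals

We begin with an instance on which both existing algorithms explore badly.

**Proposition 3.1.** *For every $d\ge2$, there is a deterministic instance with $H=2$, independent features and $R^\star_T\le1/2$ on which VSO and $\lambda$-planning both have worst-case regret at least $(d-1)/4$ for $T\ge d$.*

*Proof.* The labels are one *key* and $d-1$ *doors*. Let $\delta=1/(2d)$. The available routes are:

- collect $1/2$ and stop;
- collect $1/4$, then attempt any door for no reward;
- attempt the key for reward $1/2$, then attempt any door for no reward;
- attempt any door for no reward, then attempt the key for reward $1/2+\delta$.

Consider the learner that starts with the third route. If the key is invalid, it loses $1/2$ and the first route is optimal. Otherwise it tests all the doors at a loss of at most $\delta$ each. Hence $R^\star_T\le1/2$.

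Now let all scores be small and negative. VSO tries each door through the fourth route, losing $1/2$ each time. For $\lambda$-planning, the clearing price is $1/4+\delta$ while an untried door remains, and only the second route attains it. It therefore tries each door, losing $1/4$ each time. ∎

On this instance, Theorem 2.1 gives regret $O(\log^2d)$. What distinguishes the key is that every improving policy needs it. This suggests measuring an experiment by its chance of testing each possible improvement.

Partition the labels into those observed valid, $K$, those observed invalid, $Z$, and those never attempted, $U$. For a randomised Markov policy $\pi$ and $i\in U$, let $q_\pi(i)$ be the probability that an episode of $\mathcal M_K$ ends with an attempt at $i$. Set $q_\pi(i)=0$ for $i\notin U$, and write $q_\pi(S)=\sum_{i\in S}q_\pi(i)$.

Given a scale $\gamma\in(0,H]$, call a set $S$ a *rival* if
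$$S\subseteq K\cup U,\qquad |S|\le k,\qquad V^S\ge V^K+\gamma/2 .$$
When a rival exists, define the affordable policies and the *contact rate* by
$$\Pi_\gamma=\{\pi:J^K_\pi\ge V^K-\gamma\},\qquad p^\star=\max_{\pi\in\Pi_\gamma}\ \min_{S\text{ rival}}\ q_\pi(S).$$

Like the clearing price of Reboul et al., $\gamma/p^\star$ is a ratio of regret to information. Their denominator is the probability of meeting any uncertified pair. Ours is the probability of meeting the least tested rival.

The first lemma says that a good learner, if one exists, yields a good experiment in every state of knowledge. When $n>d$, a learner can also succeed by collecting enough scores to solve for $u$. We track this option through $\bar d=d-k-|K\cup Z|$.

**Lemma 3.2.** *Let the features be in general position. Fix a partition $(K,Z,U)$ and a scale $\gamma$ for which a rival exists. If $n>d$, assume $\bar d\ge1$. Suppose that $N=\lceil5(\bar R_T+H)/\gamma\rceil$ is at most $T$. Then at least one of the following holds:*

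*(a) $p^\star\ge1/(4N)$;*

*(b) $n>d$, and some $\pi\in\Pi_\gamma$ has $q_\pi(U)\ge\bar d/(4N)$.*

There may be exponentially many rivals. The second lemma computes an adequate experiment nonetheless.

**Lemma 3.3.** *In each case of Theorem 2.1, every deterministic Markov policy $\rho$ can be assigned a fixed vector $\nu_\rho\in\mathbb R^n_{\ge0}$, of total mass at most one, with the following property. Given $(K,Z,U)$ and $\gamma$ with $\gamma<V^{K\cup U}-V^K\le2\gamma$, one can compute in the stated time a policy $\pi\in\Pi_\gamma$ such that*
$$\langle\nu_\rho,q_\pi\rangle\ge p^\star/\kappa\quad\text{whenever}\quad J_\rho^{K\cup U}\ge V^K+\gamma .$$

**Algorithm 1 (rival planning).** In each episode, apply the first rule whose condition holds. Then update $(K,Z,U)$.

1. If $n>d$ and $|K\cup Z|\ge d$, solve for $u$ and play optimally.
2. If $n>d$ and $\bar d\le0$, play an optimal policy of $\mathcal M_{K\cup U}$.
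3. If $V^{K\cup U}=V^K$, play an optimal policy of $\mathcal M_K$.
4. Otherwise, take $\gamma\in\{H/2,H/4,\dots\}$ with $\gamma<V^{K\cup U}-V^K\le2\gamma$. With probability $1/2$ each, play either the policy of Lemma 3.3 or a maximiser of $q_\pi(U)$ over $\Pi_\gamma$.

The last maximisation is a linear program over occupancy measures.

The dimension disappears from the regret for the following reason. A policy that looks promising at the end of a scale looked promising throughout that scale, so its labels were being tested in every episode. It has at most $k$ labels, and each can be discovered only once. The scale therefore cannot last long.

The same argument describes the optimal regret of an instance without reference to any learner. Let $p^\star(K,\gamma)$ be the contact rate when $Z=\varnothing$, and define
$$C_T=\sup_{K,\gamma}\ \gamma\,\min\{T,\,1/p^\star(K,\gamma)\}.$$
The supremum is over pairs for which a rival exists, and it is zero if there are none.

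**Corollary 3.4.** *For linearly independent features,*
$$C_T/24-H\ \le\ R_T^\star\ \le\ 6k(2+\ln n)\,L\,C_T+3H .$$

## 4 Application to transfer learning

Take tabular features $f_i=e_i$, and suppose that each score moves by at most a known amount between tasks. If the prior set is a box $\prod_i[a_i,b_i]$, it remains a box after observations and after this drift. Call a label *uncertain* if $a_i\le0<b_i$. Every other label has known validity, so its pairs can be treated as unlabelled, with the invalid ones ending the episode for no reward.

**Corollary 4.1.** *On each task, Theorem 2.1 holds with $\bar R_T$ equal to the optimal worst-case regret over the transferred box, and with the width counting only uncertain labels.*

*Proof.* The prior set is used only in Lemma 3.2, to realise each mask by scores $\pm\eta$. Use $b_i$ and $a_i$ in their place, and hold the other coordinates fixed. ∎

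In particular, suppose that each policy meets a bounded number of uncertain labels. Then a polynomial-time learner is optimal up to logarithmic factors and the additive $H$, however many labels are uncertain in total.

## 5 Conclusion

For features in general position, efficient exploration of a masked MDP can approach the optimal regret of each instance with only logarithmic dependence on the number of features. The price is the horizon under deterministic dynamics and the width in general, and the exponent of neither can be lowered.

Two questions remain. For stochastic dynamics in strictly polynomial time, our bounds leave a gap between $k$ and $k^2$. For $n>d$, we do not know whether the adaptive benchmark can be replaced by $R^\star_T$.

## References

- M. Blum and R. Impagliazzo (1987). Generic oracles and oracle classes. *FOCS*.
- R. Carr, L. Fleischer, V. Leung and C. Phillips (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.
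- S. O. Chan (2016). Approximation resistance from pairwise-independent subgroups. *J. ACM* 63(3).
- M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai (2002). Query strategies for priced information. *J. Comput. Syst. Sci.* 64(4).
- F. Cicalese and E. Laber (2011). On the competitive ratio of evaluating priced functions. *J. ACM* 58(3).
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
- D. Foster, N. Golowich and Y. Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- T. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3).
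- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.
- S. Reboul, L. Croissant and H. Halconruy (2026). Confessions of a masked MDP. arXiv:2610.28360.
- D. Russo and B. Van Roy (2014). Learning to optimize via information-directed sampling. arXiv:1403.5556.

## Appendix: Proofs

Sections A.1 to A.3 prove the regret bounds, and Sections A.4 and A.5 prove the hardness theorems.

We use standard facts about occupancy measures of a finite-horizon MDP. They form a polytope with a polynomial-size description. Each is a mixture of the occupancy measures of deterministic Markov policies, and each is realised by a randomised Markov policy. Both $J^K_\pi$ and $q_\pi$ are linear in the occupancy measure of $\pi$ in $\mathcal M_K$.

### A.1 Proof of Lemma 3.2

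By general position, there is $\eta>0$ such that any assignment of scores $\pm\eta$ to at most $d$ labels is realised in the unit ball. Since $\gamma N/4>\bar R_T+H$, there is a learner whose worst-case regret $R$, in the game defining $\bar R_T$, satisfies $R+H\le\gamma N/4$.

**The reference run.** Run this learner from scratch, answering $+\eta$ on $K$ and $-\eta$ on every other label. If $n>d$, let $F$ be the event that it attempts $\bar d$ distinct labels of $U$ within $N$ episodes. If $n\le d$, let $F$ be empty. On $F$, let $\sigma$ be the episode in which the last of these $\bar d$ labels is first attempted. Off $F$, let $\sigma=N$. Stop the run after episode $\sigma$. Note that each episode attempts at most one label outside $K$.

**Legal adversaries.** Let $S$ be a rival or the empty set. Let $\tau$ be the first episode of the reference run that attempts a label of $S\cap U$, with $\tau=\infty$ if there is none. Define an adversary $O_S$ as follows.

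- If $n\le d$, it is a fixed $u$ with scores $+\eta$ on $K\cup S$ and $-\eta$ elsewhere.
- If $n>d$, it answers with these same scores until a label of $S\cap U$ is attempted or episode $\sigma$ ends. It then commits to a point $u$ that has these scores on $K\cup Z\cup S$ and on all attempted labels. There are at most $|K\cup Z|+k+\bar d=d$ constraints, so such a point exists.

In both cases $V^u\ge\max\{V^K,V^S\}$. Couple the run against $O_S$ with the reference run. Through episode $\sigma$, they agree until a label of $S\cap U$ is attempted. After episode $\tau\wedge\sigma$, the point $u$ is fixed, so later episodes have nonnegative conditional regret.

**An affordable policy.** Taking $S=\varnothing$ gives, in the reference run,
$$\mathbb E\sum_{t\le\sigma}\bigl(V^K-\text{reward of episode }t\bigr)\le R .$$
Extend the reference run to $N$ episodes by playing an optimal policy of $\mathcal M_K$. Let $\pi$ realise the average occupancy measure of these $N$ episodes. Then $V^K-J^K_\pi\le R/N\le\gamma$, so $\pi\in\Pi_\gamma$. Moreover, for $i\in U$, the quantity $Nq_\pi(i)$ is at least the expected number of attempts at $i$ in the reference run.

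If $\mathbb P(F)\ge1/4$, then $Nq_\pi(U)\ge\bar d/4$, which is (b).

**Every rival is tested.** Suppose that $\mathbb P(F)<1/4$, and let $S$ be a rival. Over the first $\tau\wedge\sigma$ episodes, the reward against $O_S$ exceeds the reference reward by at most $H$. Each reference episode has conditional mean reward at most $V^K$, and the event $\{t\le\tau\wedge\sigma\}$ is determined before episode $t$. Hence
$$R\ge\frac\gamma2\,\mathbb E[\tau\wedge\sigma]-H .$$
It follows that $\mathbb E[\tau\wedge\sigma]\le N/2$, and so $\mathbb P(\tau\wedge\sigma=N)\le1/2$.

If neither $F$ nor $\{\tau\le\sigma\}$ occurs, then $\tau\wedge\sigma=N$. Therefore
$$Nq_\pi(S)\ge\mathbb P(\tau\le\sigma)\ge1/2-\mathbb P(F)\ge1/4 .$$
The policy $\pi$ does not depend on $S$, so (a) holds. ∎

### A.2 Proof of Lemma 3.3

**Case (i).** Let $H\nu_\rho(i)$ be the number of steps at which $\rho$ plays label $i$ in the unmasked MDP. Let $Y$ be the polytope of occupancy measures of $\mathcal M_{K\cup U}$ with value at least $V^K+\gamma$. For $y\in Y$, let $y(i)$ be the expected number of attempts at label $i$. Compute a solution of
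$$\max_{\pi\in\Pi_\gamma}\ \min_{y\in Y}\ \sum_iy(i)\,q_\pi(i).\tag{1}$$
Dualising the inner minimum turns (1) into a linear program of polynomial size.

Each $y\in Y$ is a mixture of trajectories whose rewards are at most $V^K+2\gamma$. Let $w$ be the mass of those with reward at least $V^K+\gamma/2$. Then $2\gamma w+(1-w)\gamma/2\ge\gamma$, so $w\ge1/3$.

The labels of $K\cup U$ on any such trajectory form a rival. Using the policy that attains $p^\star$, we see that (1) is at least $p^\star/3$. Finally, if $J^{K\cup U}_\rho\ge V^K+\gamma$, then the occupancy measure $y$ of $\rho$ lies in $Y$ and satisfies $y(i)\le H\nu_\rho(i)$. This gives $\kappa=3H$.

**Case (ii).** Let $\nu_\rho=\mathbf 1_{\operatorname{lab}(\rho)}/k$. Enumerate the rivals and solve the linear program defining $p^\star$. If $J^{K\cup U}_\rho\ge V^K+\gamma$, then $S=\operatorname{lab}(\rho)\cap(K\cup U)$ is a rival, because $J^S_\rho=J^{K\cup U}_\rho$. Thus $\langle\nu_\rho,q_\pi\rangle=q_\pi(S)/k\ge p^\star/k$.

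**Case (iii).** Keep the vectors of case (ii). It suffices to find $\pi\in\Pi_\gamma$ with $q_\pi(S)\ge p^\star/(2k)$ for every rival. We use the round-or-cut method of Carr et al. (2000).

For $\theta=1,1/2,1/4,\dots$, run the ellipsoid method on the polytope of occupancy measures of those $\pi\in\Pi_\gamma$ that satisfy $q_\pi(S)\ge\theta$ for all rivals. The constraints of $\Pi_\gamma$ are explicit. Given a candidate that satisfies them, compute $V^A$ for
$$A=K\cup\{i\in U:q_\pi(i)<\theta/k\}.$$

- If $V^A\ge V^K+\gamma/2$, let $\rho$ be a deterministic optimal policy of $\mathcal M_A$. Then $S=\operatorname{lab}(\rho)\cap A$ is a rival with $q_\pi(S)<\theta$. Return this violated constraint.
- Otherwise, no rival is contained in $A$. Every rival then has $q_\pi(S)\ge\theta/k$. Stop and output $\pi$.

For each $\theta$, the method either stops or proves the polytope empty, in polynomial time (Grötschel et al., 1988). It therefore stops at some $\theta\ge p^\star/2$, provided $p^\star>0$.

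To check this, note that an optimal policy of $\mathcal M_S$, for a rival $S$, has $q_\pi(S)>0$. Otherwise $J^K_\pi=J^{K\cup S}_\pi\ge V^S>V^K$, which is impossible. Mixing these policies with small weights into an optimal policy of $\mathcal M_K$ shows that $p^\star>0$.

Finally, $p^\star$ is the value of a linear program of polynomial dimension whose constraints each have polynomial encoding length. Hence $p^\star\ge2^{-\operatorname{poly}(|I|)}$, and only polynomially many values of $\theta$ are tried. ∎

### A.3 Proofs of Theorem 2.1 and Corollary 3.4

Fix $u$, with mask $M$. At all times $K\subseteq M\subseteq K\cup U$.

**Rules 1 to 3.** Rules 1 and 3 incur no regret. Under rule 2, the conditional regret is at most $J^{K\cup U}_\pi-J^M_\pi$. This is at most $H$ times the probability of attempting a label of $U$. After at most $k$ episodes with such an attempt, rule 1 applies. Rule 2 therefore contributes at most $kH$.

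**Exposure.** Let $x_t(i)$ be the conditional probability, given the past, that label $i$ is attempted for the first time in episode $t$. Put $X_i=\sum_{t\le T}x_t(i)$. Since $(1-x)e^x\le1$, the process
$$\mathbf 1\{i\text{ is not attempted in episodes }1,\dots,t\}\,\exp\Bigl(\sum_{s\le t}x_s(i)\Bigr)$$
is a nonnegative supermartingale starting at $1$. If $X_i>x\ge0$, it exceeds $e^{x-1}$ just before the last episode $t\le T$ with $x_t(i)>0$. Ville's inequality gives $\mathbb P(X_i>x)\le e^{1-x}$. Thus
$$\mathbb E\max_iX_i\le\int_0^\infty\min\{1,ne^{1-x}\}\,dx=2+\ln n.\tag{2}$$

An episode of $\mathcal M_M$ agrees with an episode of $\mathcal M_K$ up to the first attempt at a label outside $K$. Under rule 4, it follows that $x_t\ge q_\pi/2$ for each of the two policies $\pi$ used. Likewise, some new label is attempted with probability at least $q_\pi(U)/2$.

**One scale.** Fix $\gamma$, and consider the episodes up to $T$ in which rule 4 uses this scale. Each has conditional regret at most $V^{K\cup U}-(V^K-\gamma)\le3\gamma$. Let $N$ be as in Lemma 3.2, so that $\gamma N\le6(\bar R_T+H)$.

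If $N>T$, these episodes cost at most $3\gamma T\le18(\bar R_T+H)$. Suppose now that $N\le T$. Say that an episode has type (a) if $p^\star\ge1/(4N)$, and type (b) otherwise.

Let $\rho$ be a deterministic optimal policy of $\mathcal M_{K\cup U}$ at the start of the last episode of this scale. The set $K$ only grows and the set $K\cup U$ only shrinks. Hence $J^{K\cup U}_\rho\ge V^K+\gamma$ held in every episode of the scale. By Lemma 3.3, each episode of type (a) satisfies $\langle\nu_\rho,x_t\rangle\ge1/(8N\kappa)$. On every sample path, the number of such episodes is therefore at most
$$8N\kappa\,\langle\nu_\rho,X\rangle\le8N\kappa\max_iX_i.\tag{3}$$

In an episode of type (b), Lemma 3.2 shows that $n>d$ and that $\bar d$ decreases with probability at least $\bar d/(8N)$. The expected number of these episodes is at most
$$\sum_{j=1}^d\frac{8N}{j}\le8N(1+\ln n).$$

Together with (2) and (3), this bounds the expected length of the scale by $16N\kappa(2+\ln n)$. Its regret is at most $288\kappa(2+\ln n)(\bar R_T+H)$.

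**All scales.** The episodes with $\gamma<H/T$ cost at most $3H$ in total. Every scale that is used satisfies $\gamma\ge\Delta/2$, so there are at most $L$ other scales. Summing proves Theorem 2.1.

**The corollary.** Here $n\le d$. For any pair $(K,\gamma)$ with a rival, Lemma 3.2 gives either $T<N$ or $1/p^\star(K,\gamma)\le4N$. Hence $C_T\le24(R^\star_T+H)$.

For the other inequality, use implementation (ii). At scale $\gamma$, let $p_\gamma$ be the minimum of $p^\star(K,\gamma)$ over the sets $K$ that have a rival. Enlarging $Z$ only removes rivals, so every episode of this scale has $p^\star\ge p_\gamma$. The argument for (3) bounds the expected length of the scale by $\min\{T,\,2k(2+\ln n)/p_\gamma\}$. Its regret is thus at most $6k(2+\ln n)C_T$. Sum over the scales as before. ∎

### A.4 Proof of Theorem 2.2

The letters $p,q,r,t,N$ have local meanings in this section. We use the following theorem of Chan (2016), applied to the subgroup $\{(x+jy)_{j=1}^q:x,y\in\mathbb Z_p\}$ of $\mathbb Z_p^q$.

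> Fix $q\ge3$, a prime $p\ge q$ and $\xi>0$. Given a list of constraints, each on at most $q$ variables over $\mathbb Z_p$, it is NP-hard to distinguish two cases. YES: some assignment satisfies at least a fraction $1-\xi$ of the constraints. NO: every assignment satisfies at most a fraction $p^{2-q}+\xi$.

Fix $q>2/\varepsilon$, and put
$$\xi=p^{2-q},\qquad r=\lceil8\ln p\rceil,\qquad b=\bigl\lfloor p^{1-2/q}/(64q)\bigr\rfloor .$$
Choose the constant $p\ge8q$ large enough that
$$b\ge2\,(rqp)^{1-\varepsilon}(rq)^{2c}.\tag{4}$$
Take a constraint system of size $s$ with variable set $\mathcal X$, and let $t=\lceil(c+1)\log_2\log_2s\rceil$.

**Step 1: amplified tests.** Let $\mu$ be the distribution on $\mathcal X$ proportional to the number of constraints containing each variable. A uniform constraint contains $v$ with probability at most $q\mu(v)$.

Let $W_j=(\mathcal X\times\mathbb Z_p)^j$. Give the element $((v_1,a_1),\dots,(v_j,a_j))$ the weight $\prod_l\mu(v_l)$, and write $\mu(A)$ for the total weight of $A\subseteq W_j$. Let $A_{v,a}\subseteq W_{j-1}$ be the section of $A$ with first coordinate $(v,a)$.

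We define random monotone tests on subsets of $W_j$. The level-$0$ test passes a subset of the singleton $W_0$ if it is nonempty. A level-$j$ test consists of $r_j$ independent *checks* and passes if at least half of them do. Here $r_j=r$ for $j<t$, and $r_t=tr$.

A check draws a uniform constraint and an independent level-$(j-1)$ test $G_v$ for each of its variables. It passes $A$ if the constraint has a satisfying assignment $(a_v)$ such that $A_{v,a_v}$ passes $G_v$ for each of these variables.

*Claim.* Let $\epsilon_j=1/p$ for $j<t$, and $\epsilon_t=p^{-t}$. In the YES case, some subset of $W_j$ of weight $1$ fails a level-$j$ test with probability at most $\epsilon_j$. In the NO case, every subset of weight less than $b^j$ passes with probability at most $\epsilon_j$.

We argue by induction, the case $j=0$ being immediate. It is enough to show that one check errs with probability at most $1/4$, since Hoeffding's inequality then bounds the error of the test by $e^{-r_j/8}\le\epsilon_j$.

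In the YES case, take the $j$-th power of the graph of a best assignment. It has weight $1$, and a check fails with probability at most $\xi+q/p\le1/4$.

In the NO case, let $\mu(A)<b^j$. Draw $G_v$ independently for every variable, and form the lists
$$\Lambda_v=\{a:A_{v,a}\text{ passes }G_v\}.$$
The sum of $\mu(v)$ over the pairs $(v,a)$ with $\mu(A_{v,a})\ge b^{j-1}$ is less than $b$. Every other pair enters its list with probability at most $1/p$. Hence
$$\mathbb E\sum_v\mu(v)|\Lambda_v|\le b+1\le2b .$$
By Markov's inequality, a uniform constraint has a variable with $|\Lambda_v|>16qb$ with probability at most $1/8$.

Now fix the lists, and assign each variable a uniform element of its list when that list is nonempty. Consider a constraint that can be satisfied from its lists and whose lists all have size at most $16qb$. The random assignment satisfies it with probability at least $(16qb)^{-q}$. Such constraints therefore form a fraction at most $(16qb)^q\cdot2p^{2-q}\le1/8$. A check thus passes with probability at most $1/4$, which proves the claim.

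Put $h=t(rq)^t$ and $w=hp^t$. A level-$t$ test involves at most $w$ elements of $W_t$. Writing each majority as a disjunction over subsets makes it a monotone formula of size $2^{O(t)}$. Compose conjunctions in series and disjunctions in parallel. This gives an acyclic network, with edges labelled in $W_t$ and paths of length at most $h$. It can be crossed using labels of $A$ exactly when $A$ passes the test.

Draw $q$ subtests in every check, ignoring any that are unused. A test is then specified by a fixed number, at most $h$, of uniform constraints. Let $\mathcal G$ be the multiset of all outcomes, and $m=|\mathcal G|\le s^h$. Write $n_0=|W_t|$.

**Step 2: the MDP.** Set $H=w+4$ for part (a) and $H=h+4$ for part (b). Let
$$\beta=\frac1{8n_0^2},\qquad N=\frac H\beta,\qquad n=d=N(n_0+m),\qquad\delta=\frac\beta n,\qquad\zeta=\beta b^t\le\frac1{8n_0}.$$

There are $N$ disjoint copies of a gadget. Each copy has its own *shared* labels $W_t$, and one *private* label $z_G$ for each $G\in\mathcal G$. The features are the standard basis vectors.

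The first action is unlabelled and selects a route. The *safe* route collects $1/2$. Each copy offers the following further routes.

- **Probe of a label $i$.** Collect $1/2-c_i$, then attempt $i$. Here $c_i=\beta\mu(\{i\})$ for a shared label, and $c_i=\zeta/m$ for a private label.
- **Gate of $G$.** Cross the network of $G$, collect $1/2$, then attempt $z_G$.
- **Key of $G$.** Attempt $z_G$, collect $1/2$, then attempt any one label of the instance.
- **Prize of $G$.** Its labels are $z_G$ and the shared labels in $G$. In part (a), attempt all of them in turn. In part (b), attempt one of them, drawn uniformly. Then collect $1/2+\delta$.

All other rewards are zero, and unused actions lead to a sink. The width is at most $k=w+2$.

A prize with an invalid label has mean reward at most
$$\Bigl(\frac12+\delta\Bigr)\Bigl(1-\frac1{n_0+1}\Bigr)\le\frac12-\frac1{8n_0}\le\frac12-\zeta .$$
The optimal value is therefore $1/2+\delta$ if some prize has only valid labels, and $1/2$ otherwise.

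**Step 3: in the YES case, $R_T^\star\le3H$.** Let $A$ be the set given by the claim. In each copy, probe all labels of $A$. Then treat each $G$ as follows. If it contains an invalid label of $A$, skip it. Otherwise, attempt $z_G$ through its gate if $A$ passes $G$, and through its probe if not.

If some $z_G$ is found valid, use its key to learn the whole mask, and then play optimally. If none is, every prize has an invalid label and the safe route is optimal.

The probes cost at most $\beta+\zeta p^{-t}\le2\beta$ per copy. There are at most $2n$ exploratory episodes, and each loses at most a further $\delta$. Hence $R^\star_T\le2N\beta+2n\delta\le3H$.

**Step 4: in the NO case, every learner has large regret.** Take $T=Nm/\delta$, and use scores $\pm1/n$. Define two priors.

- Under $P_0$, all private labels are invalid. Independently for each copy, with probability $1/2$ the copy is *intact*, meaning that all its shared labels are valid. Otherwise exactly one of them, chosen uniformly, is invalid.
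- Under $P_1$, draw a mask from $P_0$ and make one uniformly chosen private label valid.

Define the loss of an episode as the optimal value minus its reward. For a prize episode, use the mean reward of that route in place of the realised reward. Losses are nonnegative, and their expected sum is at most the regret.

Fix a copy. Under $P_0$, the event that it is intact is covered by the following four subevents.

*$E_1$: the learner enters a prize or a key of this copy.* That episode loses at least $\zeta$.

*$E_2$: $E_1$ fails, and some private label of this copy is never attempted.* Making that label valid leaves the run unchanged. It also creates a fully valid prize that is never entered, so every episode then loses at least $\delta$. This contributes at least $P_0(E_2)\,\delta T/(Nm)=P_0(E_2)$ to the expected loss under $P_1$.

*$E_3$: some shared label of this copy is first attempted inside a gate.* Compare the intact mask with the mask in which the shared label $i$ is invalid. The two runs agree up to the first attempt at $i$. If that attempt is inside a gate, the second run loses $1/2$ in that episode. Summing over $i$, the expected loss in this copy on the event that it is not intact is at least $P_0(E_3)/(2n_0)\ge\zeta P_0(E_3)$.

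*$E_4$: none of the above occurs.* No key can be passed under $P_0$. Hence every attempted shared label of this copy was first attempted through its probe. Let $A$ be the set of these labels. If $\mu(A)\ge b^t$, their probes lose at least $\zeta$. Otherwise, the claim shows that at most half of the gates were crossed. Every private label was attempted, so at least $m/2$ of them were probed, at a total loss of at least $\zeta/2$.

These charges concern disjoint events or disjoint episodes, also across copies. The four probabilities sum to at least $1/2$. The average regrets under the two priors therefore satisfy
$$\mathcal R_T(P_0)+\mathcal R_T(P_1)\ge N\zeta/4=Hb^t/4.\tag{5}$$

**Step 5: the decision procedure.** We have $\log(|I|T)=O(h\log s)$. In both parts of the theorem, (4) and the choice of $t$ give
$$\alpha=O\bigl(w^{1-\varepsilon}h^{2c}\log^cs\bigr)=O\bigl(t^{2c+1}\log^cs\bigr)\,(b/2)^t=o(b^t).$$

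Suppose that a learner has the stated guarantee. In the YES case, Step 3 bounds the left side of (5) by $8\alpha H$, which is at most $Hb^t/8$ for large $s$. In the NO case, it is at least $Hb^t/4$.

Both priors can be sampled efficiently, so $\operatorname{poly}(T)$ simulations of the learner distinguish the two cases with probability at least $2/3$. Since $k$, $\log|I|$ and $\log T$ are polylogarithmic in $s$, the procedure runs in quasi-polynomial time. This contradicts the assumption. ∎

### A.5 Proof of Theorem 2.3

Take a 3-CNF formula with $v$ variables and $m$ clauses. Give the two literals of variable $j$ the features $e_j$ and $-e_j$. Add $D$ doors with features $e_{v+1},\dots,e_{v+D}$. Set $d=v+D$ and $H=m+2$. Choose $D$ polynomial in the size of the formula and large enough that $2Hd^{1-\varepsilon}\le D/4$.

A safe route collects $1/2$. The other routes pass one door, then one literal of each clause, and then collect $1$. Thus $\max_uV^u$ equals $1$ if the formula is satisfiable, and $1/2$ otherwise.

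In either case $R^\star_T\le n\le2d$. Indeed, an optimal policy of $\mathcal M_{K\cup U}$ loses at most $1$ per episode, and it loses only when it discovers a new invalid label. A learner with the stated guarantee therefore has regret at most $B=d(2d+H)$.

Simulate this learner for $T=4B$ episodes with every coordinate of $u$ equal to $-1/d$. Let $Q$ be the number of distinct doors that it attempts.

If the formula is unsatisfiable, then $R^\star_T=0$. Each attempt at a door loses $1/2$, so $\mathbb EQ\le2Hd^{1-\varepsilon}\le D/4$.

If the formula is satisfiable, fix a door. Change the signs of the coordinates of $u$ so that the variables encode a satisfying assignment and only this door is valid. The run agrees with the simulation until this door is attempted, because no literal can be reached earlier. If it is never attempted, the total loss is at least $T/2=2B$. Losses are nonnegative, so the simulation attempts this door with probability at least $1/2$. Summing over the doors gives $\mathbb EQ\ge D/2$.

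Since $0\le Q\le D$, a constant number of simulations decides satisfiability with probability at least $2/3$. ∎
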